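\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Spp}{\mathbb{S}_{++}}

\title{Limits of friction optimisation in underdamped Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimisation of the asymptotic variance of underdamped Langevin dynamics over constant friction matrices is studied for the standard Gaussian target with unit mass. We show that the infimum is zero exactly when the centred observable is odd under an orthogonal involution. For cubic polynomial observables, it is NP-hard to distinguish this case from the one where, for every friction matrix, the asymptotic variance exceeds a fixed multiple of the variance under the target. When the eigenvalues of the friction are required to be at least $\mu\leq1$, the identity matrix is within a factor $3/\mu$ of optimal for cubic observables, and unless $\mathrm{P}=\mathrm{NP}$ no polynomial time algorithm improves this worst-case guarantee by more than an absolute constant factor. For quadratic forms of any signature, and for positive definite forms with a linear term, the infimum is found in closed form.
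\end{abstract}

\tableofcontents

\section{Introduction}

Let $\pi\propto e^{-U}$ be a probability measure on $\R^n$ and suppose that the mean $\pi(f)$ of an observable $f\in L^2(\pi)$ is to be estimated. One estimator is the time average of $f(q_t)$ along the underdamped Langevin dynamics
\begin{equation}\label{lang}
dq_t=M^{-1}p_t\,dt,\qquad dp_t=-\nabla U(q_t)\,dt-\Gamma M^{-1}p_t\,dt+\sqrt{2\Gamma}\,dW_t .
\end{equation}
The mass $M$ and the friction $\Gamma$ belong to the set $\Spp^n$ of symmetric positive definite matrices. The invariant measure $\tilde\pi=\pi\otimes\mathcal N(0,M)$ does not depend on $\Gamma$, whereas the asymptotic variance $\sigma_f^2(\Gamma)$ of the estimator does.

Chak, Kantas, Leli\`evre and Pavliotis \cite{CKLP} proposed to minimise $\sigma_f^2$ over $\Gamma$ for a given $f$. They obtained a formula for the gradient and built on it a descent method, which starts from $\Gamma=I_n$ and is projected onto
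\[
\mathbb S^n_\mu:=\{\Gamma\in\Spp^n:\ \text{all eigenvalues of $\Gamma$ are at least }\mu\}
\]
for a chosen $\mu>0$. For Gaussian targets they also solved several cases exactly: positive definite quadratic forms under commutation conditions, quadratics with a linear term when $n=1$, linear observables, and odd polynomials when $n=1$. In the last two cases the infimum is zero, and they suggested that the same may hold for every odd observable. This paper asks how far both parts can be taken, that is, whether the local method can be replaced by an efficient one with a global guarantee, and which further cases can be solved exactly.

Lower bounds for \eqref{lang} have mostly concerned the relaxation time, see \cite{EL}. For scalar friction and general targets, bounds on $\sigma_f^2$ and on its worst case over observables are given in the recent work \cite{YWZ}. Quadratic and odd observables of Gaussian targets were treated in \cite{DLP,DNP}, where the parameter is a skew-symmetric perturbation of the drift. We are not aware of an earlier description of all observables whose variance a friction matrix can remove, or of a result on the computational complexity of choosing $\Gamma$.

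\subsection{Outline of approach}

In this outline, $\pi$ is the standard Gaussian and $M=I_n$. Along an eigenvector of $\Gamma$, the position oscillates if the eigenvalue is small and is nearly frozen if it is large. After half a period, the first kind of coordinate has changed sign and the second has not, so the dynamics has approximately applied an orthogonal involution $R$. An observable with $f\circ R=-f$ therefore cancels in the time average. Theorem~\ref{zero} gives a dimension-free lower bound showing that no other mechanism exists: for centred $f\in L^2(\pi)$,
\begin{equation}\label{introzero}
\inf_{\Gamma\in\Spp^n}\sigma_f^2(\Gamma)=0\quad\Longleftrightarrow\quad f\circ R=-f\ \text{ for some } R \text{ with } R=R^\top=R^{-1}.
\end{equation}

A good friction matrix must thus locate an approximate symmetry of $f$. The main result, Theorem~\ref{hard}, is that this is intractable already for
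\begin{equation}\label{fA}
f_A(q)=\sum_{i=1}^n q_i^3+\frac12q^\top Aq,
\end{equation}
where $A$ is a sparse symmetric integer matrix. For an absolute constant $c>0$, it is NP-hard to distinguish $\inf_\Gamma\sigma^2_{f_A}=0$ from $\inf_\Gamma\sigma^2_{f_A}\geq c\Var_\pi(f_A)$. Corollary~\ref{ratio} deduces that, if $\mathrm P\neq\mathrm{NP}$, the best approximation ratio attainable in polynomial time on $\mathbb S^n_\mu$ for cubic observables is of order $1/\mu$, uniformly in $\mu\leq1$. This order is attained by $\Gamma=I_n$. Up to an absolute constant, no efficient method has a better worst-case guarantee than the starting point of the algorithm in \cite{CKLP}.

Degree two is different. There, \eqref{introzero} can be tested in polynomial time, and Theorem~\ref{quad} gives, for $f=\frac12q^\top Aq$ with any symmetric $A$,
\begin{equation}\label{introquad}
\inf_{\Gamma\in\Spp^n}\sigma_f^2(\Gamma)=\sum_{i=1}^n\big|\lambda_i^+(A)^2-\lambda_i^-(A)^2\big|=:\Delta(A),
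\end{equation}
where $\lambda_i^\pm(A)$ is the positive part of the $i$th largest eigenvalue of $\pm A$. If $A$ is positive definite and a linear term is added, an optimal friction is an explicit rank one perturbation of $I_n$. Lastly, the suggestion about odd observables is true for the standard Gaussian, but Proposition~\ref{odd} shows that it fails for an anisotropic Gaussian in two dimensions with unit mass, even when all friction matrices are allowed.

Section~\ref{setting} fixes notation and expands $\sigma_f^2$ in Hermite polynomials. The lower bounds are stated in Section~\ref{lower} and the explicit cases are treated in Section~\ref{explicit}. The reduction behind Theorem~\ref{hard} is deferred to Section~\ref{proofs}. Section~\ref{discussion} discusses the origin of the methods and the scope of the results.

\section{Setting}\label{setting}

The following is in force everywhere except in Proposition~\ref{odd}.

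\begin{assumption}\label{ass}
$U(q)=\frac12|q|^2$ and $M=I_n$.
\end{assumption}

\begin{remark}
A target $\mathcal N(0,\Sigma)$ with mass $M=\Sigma^{-1}$ satisfies Assumption~\ref{ass} in the variables $(\Sigma^{-1/2}q,\Sigma^{1/2}p)$, with friction $\Sigma^{1/2}\Gamma\Sigma^{1/2}$. Statements about the infimum over $\Spp^n$ therefore carry over to every Gaussian target preconditioned in this way.
\end{remark}

\subsection{Preliminaries and notation}

The norm of $L^2(\pi)$ is $\|\cdot\|$, the subspace of centred functions is $L^2_0(\pi)$ and the Frobenius norm is $\|\cdot\|_F$. A \emph{reflection} is a symmetric orthogonal matrix, with any number of eigenvalues equal to $-1$. An \emph{involution} of a finite set is a permutation whose square is the identity, and it is identified with its permutation matrix. For a reflection $R$, let
\[
f^R:=\tfrac12(f+f\circ R).
\]
The orthogonal projection in $L^2(\pi)$ onto the span of the Hermite polynomials of total degree $k$ is denoted $\Pi_k$. It commutes with composition by orthogonal matrices.

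With $(q_t,p_t)$ the stationary solution of \eqref{lang}, the asymptotic variance is
\[
\sigma_f^2(\Gamma)=2\int_0^\infty\Cov(f(q_0),f(q_t))\,dt .
\]
For any positive definite quadratic $U$, the dynamics is a stable linear system and its generator $\mathcal L$ preserves the polynomials of degree at most $d$. If $f$ is such a polynomial, then the Poisson equation $-\mathcal L\phi=f-\pi(f)$ has a unique centred polynomial solution of degree at most $d$, and
\begin{equation}\label{poisson}
\sigma_f^2(\Gamma)=2\int\phi\,(f-\pi(f))\,d\tilde\pi,
\end{equation}
which is the definition used in \cite[Theorem 2.4]{CKLP}.

\subsection{Hermite expansion of the asymptotic variance}

Let $x_1,\dots,x_n$ be the coordinates of $q$ in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_1,\dots,\gamma_n$. They evolve as independent stationary Gaussian processes with unit variance and correlation functions $r_{\gamma_i}$, where
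\[
r_\gamma(t)=\left[\exp t\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}\right]_{11}.
\]
Thus $r_\gamma''+\gamma r_\gamma'+r_\gamma=0$ with $r_\gamma(0)=1$ and $r_\gamma'(0)=0$. Also $|r_\gamma|\leq1$ and $r_\gamma$ decays exponentially. For a list of $k\geq1$ positive numbers, set
\[
\tau(\gamma_1,\dots,\gamma_k):=2\int_0^\infty\prod_{i=1}^kr_{\gamma_i}(t)\,dt .
\]
Write $f=\sum_\alpha f_\alpha h_\alpha(x)$ in orthonormal Hermite polynomials. By Mehler's formula, the covariance of $f(q_0)$ and $f(q_t)$ is $\sum_{\alpha\neq0}f_\alpha^2\prod_ir_{\gamma_i}(t)^{\alpha_i}$. Each product is bounded in modulus by the integrable function $\max_i|r_{\gamma_i}|$. Hence, for all $f\in L^2(\pi)$,
\begin{equation}\label{herm}
\sigma_f^2(\Gamma)=\sum_{\alpha\neq0}f_\alpha^2\,\tau_\alpha,
\end{equation}
where $\tau_\alpha$ is the value of $\tau$ on the list of length $|\alpha|$ that contains $\alpha_i$ copies of $\gamma_i$.

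\section{Lower bounds}\label{lower}

\subsection{Preliminary results}

The integrand in $\tau$ oscillates, so we first replace it by a variational formula. Fix $\gamma_1,\dots,\gamma_k>0$. Let $e_S$, for $S\subset\{1,\dots,k\}$, be the basis vector of $(\R^2)^{\otimes k}$ whose $i$th factor is $(0,1)^\top$ if $i\in S$ and $(1,0)^\top$ otherwise. Put $e=e_\emptyset$ and
\[
De_S=\Big(\sum_{i\in S}\gamma_i\Big)e_S,\qquad
J_ie_S=\begin{cases}e_{S\setminus\{i\}}&\text{if }i\in S,\\-e_{S\cup\{i\}}&\text{if }i\notin S,\end{cases}\qquad J=\sum_{i=1}^kJ_i .
\]
A vector is called even (odd) if it is a combination of the $e_S$ with $|S|$ even (odd). Each $J_i$ is skew-symmetric and exchanges even and odd vectors. The inverse of $D$ on $e^\perp$ is written $D^{-1}$.

\begin{lemma}\label{var}
The form $Q(g)=\langle g,Dg\rangle+\langle Jg,D^{-1}Jg\rangle$ is positive definite on even vectors, and
\begin{equation}\label{varform}
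\tau(\gamma_1,\dots,\gamma_k)=2\max_{g\neq0\ \mathrm{even}}\frac{\langle e,g\rangle^2}{Q(g)} .
\end{equation}
In particular,
\begin{equation}\label{tau12}
\tau(\gamma_1)=2\gamma_1,\qquad\tau(\gamma_1,\gamma_2)=2\,\frac{1+\gamma_1\gamma_2}{\gamma_1+\gamma_2}.
\end{equation}
\end{lemma}

\begin{proof}
If $Q(g)=0$, then $g$ is a multiple of $e$ and $Jg=0$, so $g=0$. The matrix $J-D$ is the Kronecker sum of the stable $2\times2$ matrices defining the $r_{\gamma_i}$. Therefore $\prod_ir_{\gamma_i}(t)=\langle e,\exp(t(J-D))e\rangle$ and $\tau=2\langle e,(D-J)^{-1}e\rangle$. Split $(D-J)^{-1}e$ into an even part $u$ and an odd part $v$. Then $Du-Jv=e$ and $Dv=Ju$, so that $Tu=e$, where $T=D+J^\top D^{-1}J$ is the matrix of $Q$. Thus $\tau=2\langle e,T^{-1}e\rangle$, which is \eqref{varform}.

For $k=1$ we have $Q(e)=1/\gamma_1$. For $k=2$,
\[
Q(ae+be_{\{1,2\}})=(\gamma_1+\gamma_2)b^2+(\gamma_1^{-1}+\gamma_2^{-1})(a-b)^2 .
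\]
Since $a=b+(a-b)$, the maximum of $a^2/Q$ is the sum of the reciprocals of the two coefficients.
\end{proof}

In the next lemma, $F$ should be thought of as the set of oscillating factors. The size of $\tau$ is governed by the parity of $|F|$.

\begin{lemma}\label{parity}
Let $F\subset\{1,\dots,k\}$, $m=|F|$ and $\Lambda=\sum_{i\in F}\gamma_i+\sum_{i\notin F}\gamma_i^{-1}$. If $m$ is odd, then $\tau\leq2\Lambda$. If $m$ is even, then $\tau\geq2a_m/\Lambda$, where $a_m=2^{-m}\binom{m}{m/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of the $e_S$ with $S\subset F$, and let $J_F=\sum_{i\in F}J_i$ and $J'=J-J_F$. For $w\in\mathcal V$ and $i\notin F$, the vector $J_iw$ has norm $|w|$ and is supported on the sets $S$ with $S\setminus F=\{i\}$. These supports are disjoint for different $i$, and $D\geq\gamma_i$ on the $i$th one. Consequently
\begin{equation}\label{Lam}
\langle w,Dw\rangle+\langle J'w,D^{-1}J'w\rangle\leq\Lambda|w|^2\qquad\text{for }w\in\mathcal V .
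\end{equation}
The restriction of $J_F$ to $\mathcal V$ has a complex orthonormal eigenbasis of tensor products, indexed by $\varepsilon\in\{\pm1\}^F$, with eigenvalues $\sqrt{-1}\sum_i\varepsilon_i$. All coefficients of $e$ in this basis have modulus $2^{-m/2}$.

Suppose that $m$ is even and let $g$ be the orthogonal projection of $e$ onto $\mathcal V\cap\ker J_F$. This kernel is the sum of its even and odd parts, so $g$ is even. Moreover $\langle e,g\rangle=|g|^2=a_m$ and $Jg=J'g$. By \eqref{Lam}, $Q(g)\leq\Lambda a_m$, and \eqref{varform} gives the lower bound.

Suppose that $m$ is odd. All the eigenvalues have modulus at least one, so there is an odd $v\in\mathcal V$ with $J_Fv=-e$ and $|v|\leq1$. Then $e=-Jv+J'v$, and both $v$ and $J'v$ lie in $e^\perp$. For every even $g$, the Cauchy--Schwarz inequality and \eqref{Lam} give
\[
\langle e,g\rangle^2=\big(\langle v,Jg\rangle+\langle J'v,g\rangle\big)^2\leq\big(\langle v,Dv\rangle+\langle J'v,D^{-1}J'v\rangle\big)Q(g)\leq\Lambda Q(g).\qedhere
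\]
\end{proof}

\subsection{Observables with vanishing variance}

For $\Gamma\in\Spp^n$, let $R_\Gamma$ be the reflection equal to $-1$ on the eigenspaces of $\Gamma$ with eigenvalue less than one and to $+1$ on the others.

\begin{theorem}\label{zero}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item For all $f\in L^2(\pi)$ and $\Gamma\in\Spp^n$,
\begin{equation}\label{lb}
\sigma_f^2(\Gamma)\geq\sqrt2\sum_{k\geq1}k^{-3/2}\,\|\Pi_kf^{R_\Gamma}\|^2 .
\end{equation}
\item If $f$ is a polynomial of degree at most $d$ and $f\circ R=-f$ for a reflection $R$, then for every $\epsilon>0$,
\begin{equation}\label{ub}
\sigma_f^2\Big(\epsilon\,\frac{I_n-R}2+\frac1\epsilon\,\frac{I_n+R}2\Big)\leq2d\,\epsilon\,\Var_\pi(f).
\end{equation}
\item For $f\in L_0^2(\pi)$, the infimum of $\sigma_f^2$ over $\Spp^n$ is zero if and only if $f\circ R=-f$ for some reflection $R$. If $f$ is odd, then $\sigma_f^2(\epsilon I_n)\to0$ as $\epsilon\to0$.
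\end{enumerate}
\end{theorem}

\begin{proof}
Given a reflection $R$ that is diagonal in the coordinates $x$, let $m(\alpha)$ be the sum of the $\alpha_i$ over the coordinates that $R$ reverses. Then $f^R$ consists of the terms $f_\alpha h_\alpha$ with $m(\alpha)$ even. We apply Lemma~\ref{parity} to $\tau_\alpha$, with $F$ the $m(\alpha)$ entries of the list that come from reversed coordinates.

For the first statement, $R=R_\Gamma$ gives $\Lambda\leq k=|\alpha|$. The standard bound $\binom{2j}{j}\geq4^j/(2\sqrt j)$ for $j\geq1$, together with $a_0=1$, shows that $a_m\geq(2k)^{-1/2}$ for even $m\leq k$. So $\tau_\alpha\geq\sqrt2k^{-3/2}$ when $m(\alpha)$ is even. The other terms of \eqref{herm} are nonnegative by \eqref{varform}. For the second statement, only odd $m(\alpha)$ occur and $\Lambda=|\alpha|\epsilon\leq d\epsilon$.

For the third, suppose that $\sigma_f^2(\Gamma_j)\to0$. The set of reflections is compact, so we may assume $R_{\Gamma_j}\to R$. Each $\Pi_kf$ is a polynomial, hence $(\Pi_kf)^{R_{\Gamma_j}}\to(\Pi_kf)^R$ in $L^2(\pi)$. By \eqref{lb} the limit is zero for all $k\geq1$, and so $f^R=0$.

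Conversely, let $f\circ R=-f$ and take $\Gamma=\frac\epsilon2(I_n-R)+\frac N2(I_n+R)$ with $\epsilon\leq1$. The differential equation for $r_N$ and the bound $|r_N|\leq1$ give $|r_N'|\leq1/N$, so $r_N\to1$ pointwise as $N\to\infty$. Every term present in \eqref{herm} has $m(\alpha)$ odd, and its integrand is thus dominated by $|r_\epsilon|$. Hence
\begin{equation}\label{Nlim}
\lim_{N\to\infty}\sigma_f^2(\Gamma)=2\sum_\alpha f_\alpha^2\int_0^\infty r_\epsilon(t)^{m(\alpha)}dt .
\end{equation}
The function $r_\epsilon$ is a damped sinusoid with half period $t_\epsilon\leq4$, and $r_\epsilon(t+t_\epsilon)=-\exp(-\epsilon t_\epsilon/2)\,r_\epsilon(t)$. For odd $m$ it follows that
\[
\int_0^\infty r_\epsilon^m\,dt=\frac1{1+\exp(-m\epsilon t_\epsilon/2)}\int_0^{t_\epsilon}r_\epsilon^m\,dt .
\]
This is at most $4$ in modulus. As $\epsilon\to0$, the last integral tends to the integral of $\cos^m$ over its first half period, which is zero. By dominated convergence, \eqref{Nlim} tends to zero. For odd $f$ we may take $R=-I_n$, in which case $\Gamma=\epsilon I_n$.
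\end{proof}

\subsection{The main result}

\begin{theorem}\label{hard}
Let Assumption~\ref{ass} hold. There are absolute constants $c,K>0$ and a polynomial time map from Boolean formulae $\Phi$ to symmetric integer matrices $A$, with absolute row sums at most $K$, such that the observable $f_A$ in \eqref{fA} has the following properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, then for each $\epsilon\in(0,1]$ there is $\Gamma\in\Spp^n$ with eigenvalues in $\{\epsilon,1/\epsilon\}$ and $\sigma^2_{f_A}(\Gamma)\leq6\epsilon\Var_\pi(f_A)$.
\item If $\Phi$ is not satisfiable, then $\sigma^2_{f_A}(\Gamma)\geq c\Var_\pi(f_A)$ for every $\Gamma\in\Spp^n$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{proofs}. Because $c$ does not depend on $n$, the theorem determines the order of the best approximation ratio on the constraint set of \cite{CKLP}.

\begin{corollary}\label{ratio}
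Let Assumption~\ref{ass} hold and fix $\mu\in(0,1]$.
\begin{enumerate}
\item Every polynomial $f$ of degree at most $d$ satisfies $\sigma_f^2(I_n)\leq\frac d\mu\inf_{\mathbb S^n_\mu}\sigma_f^2$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns, for every $n$ and every cubic polynomial $f$ with rational coefficients, a rational matrix $\Gamma\in\mathbb S^n_\mu$ with $\sigma_f^2(\Gamma)\leq\frac c{7\mu}\inf_{\mathbb S^n_\mu}\sigma_f^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\mathbb S^n_\mu$, Lemma~\ref{parity} with $F=\emptyset$ gives $\tau_\alpha\geq2\mu/|\alpha|$. At $\Gamma=I_n$, \eqref{tau12} gives $\tau_\alpha=2$ for $|\alpha|=1$, and $|r_1|\leq1$ gives $\tau_\alpha\leq\tau(1,1)=2$ for $|\alpha|\geq2$. The first statement follows from \eqref{herm}.

Given an algorithm as in the second statement, run it on $f_A$. If $\Phi$ is satisfiable, then Theorem~\ref{hard} with $\epsilon=\mu$ shows that the output satisfies $\sigma^2_{f_A}(\Gamma)\leq\frac67c\Var_\pi(f_A)$. Otherwise $\sigma^2_{f_A}(\Gamma)\geq c\Var_\pi(f_A)$. For rational $\Gamma$, the value \eqref{poisson} can be computed exactly in polynomial time, since the Poisson equation is a rational linear system with $O(n^3)$ unknowns. Satisfiability is therefore decided in polynomial time.
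\end{proof}

\section{Explicit cases}\label{explicit}

\subsection{Quadratic observable}

Let $f(q)=\frac12q^\top Aq+l\cdot q$ with $A$ symmetric and $l\in\R^n$. With the entries of $A$ taken in an eigenbasis of $\Gamma$, equations \eqref{herm} and \eqref{tau12} give
\begin{equation}\label{qform}
\sigma_f^2(\Gamma)=\sum_{i,j}A_{ij}^2\,\frac{1+\gamma_i\gamma_j}{\gamma_i+\gamma_j}+2\,l^\top\Gamma l .
\end{equation}
The eigenbasis has to be optimised along with the eigenvalues.

\begin{theorem}\label{quad}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $l=0$, then $\inf_{\Spp^n}\sigma_f^2=\Delta(A)$, with $\Delta$ as in \eqref{introquad}.
\item If $A$ is positive definite and $l\neq0$, let $\kappa$ be the positive root of $\kappa=l^\top(A+\kappa I_n)^{-1}l$ and let $w=(A+\kappa I_n)^{-1}l$. Then
\[
\min_{\Spp^n}\sigma_f^2=\Tr A^2+2|l|^2-2\kappa^2,\qquad\text{attained at}\qquad\Gamma=I_n-\frac{2ww^\top}{1+|w|^2}.
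\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $l=0$ and fix $\Gamma$. The matrix $X=(I_n-\Gamma)(I_n+\Gamma)^{-1}$ has eigenvalues $\xi_i=\frac{1-\gamma_i}{1+\gamma_i}\in(-1,1)$, and
\[
\frac{1+\gamma_i\gamma_j}{\gamma_i+\gamma_j}=\frac{1+\xi_i\xi_j}{1-\xi_i\xi_j}.
\]
Define a symmetric $Y$ by $Y_{ij}=A_{ij}/(1-\xi_i\xi_j)$ in the eigenbasis. Then $A=Y-XYX$, and \eqref{qform} becomes $\sigma_f^2(\Gamma)=\|Y\|_F^2-\|XYX\|_F^2$. Consider the $2n\times2n$ matrices
\[
R=\begin{pmatrix}X&\sqrt{I_n-X^2}\\\sqrt{I_n-X^2}&-X\end{pmatrix},\qquad
\tilde Y=\begin{pmatrix}Y&0\\0&0\end{pmatrix},\qquad\tilde A=\tilde Y-R\tilde YR .
\]
Here $R$ is a reflection and the upper left block of $R\tilde YR$ is $XYX$. So the upper left block of $\tilde A$ is $A$, and its other three blocks are those of $-R\tilde YR$. Hence
\[
\|\tilde A\|_F^2-\|A\|_F^2=\|R\tilde YR\|_F^2-\|XYX\|_F^2=\sigma_f^2(\Gamma).
\]
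Since $R\tilde AR=-\tilde A$, the eigenvalues of $\tilde A$ are $\pm\nu_1,\dots,\pm\nu_n$ with $\nu_1\geq\dots\geq\nu_n\geq0$. Cauchy's interlacing theorem, applied to $\tilde A$ and to $-\tilde A$, gives $\nu_i\geq\max(\lambda_i^+,\lambda_i^-)$, where $\lambda_i^\pm=\lambda_i^\pm(A)$. Therefore
\[
\sigma_f^2(\Gamma)=\sum_i\big(2\nu_i^2-(\lambda_i^+)^2-(\lambda_i^-)^2\big)\geq\Delta(A).
\]

For the reverse inequality, note that \eqref{qform} is additive over orthogonal subspaces preserved by both $A$ and $\Gamma$. For each $i$ with $\lambda_i^+,\lambda_i^->0$, pair the eigenvectors of $A$ for $\lambda_i^+$ and $-\lambda_i^-$. In the basis of their normalised sum and difference, $A$ has diagonal entries $a=(\lambda_i^+-\lambda_i^-)/2$ and off-diagonal entries $b=(\lambda_i^++\lambda_i^-)/2$. The friction $\mathrm{diag}(\gamma,1/\gamma)$ in this basis contributes $2a^2t+2b^2/t$, where $t=(\gamma+1/\gamma)/2$ ranges over $[1,\infty)$. As $b>|a|$, the infimum over $t$ is $4|a|b=|(\lambda_i^+)^2-(\lambda_i^-)^2|$. Each unpaired eigenvector is given friction one and contributes the square of its eigenvalue. The total is $\Delta(A)$.

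In the second statement, $\kappa$ is well defined because the right hand side of its equation is positive and decreasing on $[0,\infty)$. Apply the first statement in dimension $n+1$ to
\[
\hat A=\begin{pmatrix}A&l\\l^\top&0\end{pmatrix}\qquad\text{with friction}\qquad\begin{pmatrix}\Gamma&0\\0&N\end{pmatrix}.
\]
As $N\to\infty$, the variance of this problem tends to \eqref{qform}. Hence
\begin{equation}\label{border}
\sigma_f^2(\Gamma)\geq\Delta(\hat A).
\end{equation}
The vector $(w,-1)$ is an eigenvector of $\hat A$ with eigenvalue $-\kappa$, and by interlacing there is no other negative eigenvalue. Thus $\Delta(\hat A)\geq\Tr\hat A^2-2\kappa^2=\Tr A^2+2|l|^2-2\kappa^2$.

To see that this value is attained, put $s=|w|^2$. We have $l\cdot w=\kappa$ and $w^\top Aw=\kappa(1-s)$, so $0<s<1$. The stated $\Gamma$ has eigenvalue $\gamma=\frac{1-s}{1+s}>0$ along $w$ and eigenvalue one on $w^\perp$. The fraction in \eqref{qform} equals one whenever $\gamma_i=1$ or $\gamma_j=1$, so
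\begin{align*}
\sigma_f^2(\Gamma)-\Tr A^2-2|l|^2&=\frac{\kappa^2(1-s)^2}{s^2}\,\frac{(1-\gamma)^2}{2\gamma}-2(1-\gamma)\frac{\kappa^2}s\\
&=\frac{2\kappa^2(1-s)}{1+s}-\frac{4\kappa^2}{1+s}=-2\kappa^2.\qedhere
\end{align*}
\end{proof}

Under Assumption~\ref{ass}, the values in \cite[Propositions 4.5 and 4.6]{CKLP} are recovered by taking $A$ positive definite in the first statement and $n=1$ in the second. For indefinite $A$ and $l=0$, the best friction commuting with $A$ gives $\Tr A^2$ by \eqref{qform}, while $\Delta(A)$ is strictly smaller and may vanish.

The next result shows that three is the lowest degree for which Theorem~\ref{hard} can hold, unless $\mathrm P=\mathrm{NP}$.

\begin{prop}\label{easy}
Under Assumption~\ref{ass}, for any symmetric $A$ and any $l$, we have $\inf_{\Spp^n}\sigma_f^2=0$ if and only if $\Tr A^j=l^\top A^jl=0$ for $j=1,3,\dots,2n-1$. For rational data, this can be checked in polynomial time.
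\end{prop}

\begin{proof}
By Theorem~\ref{zero}, the infimum is zero if and only if some reflection satisfies $RAR=-A$ and $Rl=-l$. These identities force each listed quantity to equal its negative.

Conversely, let $E_\lambda=\ker(A-\lambda I_n)$ and let $l_\lambda$ be the projection of $l$ onto $E_\lambda$. The nonzero eigenvalues have at most $n$ distinct moduli. The listed equations are therefore Vandermonde systems, and they give $\dim E_\lambda=\dim E_{-\lambda}$ and $|l_\lambda|=|l_{-\lambda}|$ for all $\lambda>0$. Let $R$ act on $E_\lambda$ as an isometry onto $E_{-\lambda}$ sending $l_\lambda$ to $-l_{-\lambda}$, on $E_{-\lambda}$ as its inverse, and on $E_0$ as $-1$. This is the required reflection.
\end{proof}

\subsection{Odd observable}

The last statement of Theorem~\ref{zero} confirms the suggestion in \cite[Section 4.2]{CKLP} for the standard Gaussian in every dimension. It does not extend to all Gaussian targets.

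\begin{prop}\label{odd}
Let $n=2$, $M=I_2$, $U(q)=\frac12q_1^2+2q_2^2$ and $f(q)=q_1+2q_1^2q_2$. Then $f$ is odd and $\inf_{\Spp^2}\sigma_f^2>0$.
\end{prop}

\begin{proof}
Put $x=q_1$ and $y=2q_2$, so that $f=x+x^2y$ and $x,y,p_1,p_2$ are independent standard normal variables under $\tilde\pi$. The Hamiltonian part of $\mathcal L$ is the antisymmetric operator $\mathcal A=p_1\partial_x-x\partial_{p_1}+2p_2\partial_y-2y\partial_{p_2}$. With $\phi$ as in \eqref{poisson} and $g$ a polynomial, integration by parts gives
\begin{equation}\label{weak}
\int fg\,d\tilde\pi=\int\phi\,\mathcal Ag\,d\tilde\pi+\int\nabla_p\phi^\top\Gamma\nabla_pg\,d\tilde\pi .
\end{equation}
The choice $g=\phi$ shows that $\sigma_f^2=2\int\nabla_p\phi^\top\Gamma\nabla_p\phi\,d\tilde\pi$. Let $\lambda$ be the largest eigenvalue of $\Gamma$.

First take $g=(x^2-p_1^2)y+2xp_1p_2$. Then $\mathcal Ag=0$, $\int fg\,d\tilde\pi=2$ and $\int|\nabla_pg|^2d\tilde\pi=12$. The Cauchy--Schwarz inequality in \eqref{weak} yields $\sigma_f^2\geq2/(3\lambda)$.

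Next, if $g$ depends only on $q$, the right hand side of \eqref{weak} equals $\int\nabla_p\phi\cdot\nabla_qg\,d\tilde\pi$, so that
\[
2\Big(\int fg\,d\pi\Big)^2\leq\sigma_f^2\int\nabla_qg^\top\Gamma^{-1}\nabla_qg\,d\pi .
\]
Let $v=(a,2b)$, with $a^2+b^2=1$, be an eigenvector of $\Gamma$ for $\lambda$. Then $v^\top\Gamma^{-1}v\leq4/\lambda$ and $s=v\cdot q=ax+by$ is standard normal. For $g=s$ we have $\int fg\,d\pi=a+b$. For $g=s^3-3s$ we have $\int fg\,d\pi=6a^2b$ and $\int(3s^2-3)^2d\pi=18$. Hence
\[
\sigma_f^2\geq\lambda\max\big(\tfrac12(a+b)^2,\ a^4b^2\big)\geq c_1\lambda ,
\]
where $c_1>0$ because the two functions have no common zero on the unit circle. The product of the two bounds is $\sigma_f^4\geq2c_1/3$.
\end{proof}

\section{Proofs}\label{proofs}

It remains to prove Theorem~\ref{hard}. A formula is first encoded in a pair of coloured graphs and then in a matrix $A$. Finally, the cubic part of $f_A$ is used to round an arbitrary reflection to a permutation. Two published results are needed, the first being a form of the PCP theorem.

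\begin{theorem}[Feige {\cite[Section 2.1]{Feige}}]\label{pcp}
There are $\eta_0>0$ and a polynomial time map from Boolean formulae $\Phi$ to formulae $\Phi'$ in conjunctive normal form with the following properties. Every clause of $\Phi'$ consists of three literals on distinct variables, and every variable occurs in five clauses. If $\Phi$ is satisfiable, so is $\Phi'$. Otherwise, every assignment violates at least a fraction $\eta_0$ of the clauses of $\Phi'$.
\end{theorem}

\begin{theorem}[Goldreich and Wigderson \cite{GW}]\label{rso}
There are constants $d_0,\beta>0$ such that, given $N\geq1$, one can construct in time polynomial in $N$ a graph $G$ with the following properties. It has between $N$ and $d_0N$ vertices, all of degree at most $d_0$, and its edge set $E$ satisfies
\[
|E\,\triangle\,\rho(E)|\geq\beta\,|\{a:\rho(a)\neq a\}|
\]
for every permutation $\rho$ of the vertices.
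\end{theorem}

A clause forbids exactly one of eight local assignments. The following group expresses this by the requirement that an element square to the identity. Write $\mathbf 1=(1,1,1)\in\F_2^3$.

\begin{lemma}\label{group}
There is a finite group $H$, generated by its set $\mathcal I$ of elements of order two, and a homomorphism $\chi=(\chi_1,\chi_2,\chi_3):H\to\F_2^3$ such that
\[
\{\chi(g):g\in H,\ g^2=1\}=\F_2^3\setminus\{\mathbf 1\}.
\]
\end{lemma}

\begin{proof}
Give $\F_2^3\times\F_2^3\times\F_2$ the product
\[
(x,y,z)(x',y',z')=\big(x+x',\ y+y',\ z+z'+y\cdot(x'+y')+x_1x_1'\big).
\]
This is a group law because the correction term is bilinear, and $\chi(x,y,z)=x$ is a homomorphism. As $y\cdot y=y\cdot\mathbf 1$, the square of $(x,y,z)$ is $(0,0,y\cdot(x+\mathbf 1)+x_1)$. The last entry is $1$ if $x=\mathbf 1$, and for any other $x$ it vanishes for a suitable $y$. Let $H$ be the subgroup generated by the elements of order two.
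\end{proof}

A coloured graph on a set $V$ is identified with a symmetric matrix of nonnegative integers, whose entries are the colours of the edges, with zero meaning no edge. Loops count as edges. Given two such graphs $B,B'$ and an involution $\theta$ of $V$, an edge $\{v,w\}$ of $B$ is \emph{broken} if $B'_{\theta v,\theta w}\neq B_{vw}$.

\begin{lemma}\label{graphs}
There are $\eta_1>0$ and a polynomial time map from formulae $\Phi$ to pairs of coloured graphs $B,B'$ on a common set $V$, with a loop at every vertex and with degrees and colours bounded by an absolute constant, such that:
\begin{enumerate}
\item if $\Phi$ is satisfiable, some involution $\theta$ has $B'_{\theta v,\theta w}=B_{vw}$ for all $v,w\in V$;
\item otherwise, every involution breaks at least $\eta_1|V|$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\Phi'$ be given by Theorem~\ref{pcp} and let it have $m$ clauses, hence $3m/5$ variables. Take $G$ from Theorem~\ref{rso} with $N=8m/5$ and call its vertices anchors. Assign a distinct anchor $a_i$ to each variable or clause $i$. A variable $u$ also receives the block $V_u=\{u\}\times\F_2$, and a clause $C$ the block $V_C=\{C\}\times H$. Let $V$ be the disjoint union of the anchors and the blocks, so that $|V|=O(m)$. For a clause $C$ with variables $u_1,u_2,u_3$, let $b_j\in\F_2$ be the value of $u_j$ that makes the $j$th literal true.

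Both $B$ and $B'$ contain the following edges:
\begin{itemize}
\item a loop of colour $1$ at each anchor and of colour $2$ at each other vertex;
\item the edges of $G$, with colour $3$;
\item an edge of colour $4$ from $a_i$ to each vertex of $V_i$;
\item for each $s\in\mathcal I$, the edges $\{(C,h),(C,hs)\}$, with a colour in $\{6,\dots,5+|\mathcal I|\}$ that identifies $s$.
\end{itemize}
They differ only in colour $5$. For $j=1,2,3$, the vertex $(C,h)$ is joined in this colour to $(u_j,\chi_j(h))$ in $B$, and to $(u_j,\chi_j(h)+b_j)$ in $B'$. The degrees are bounded because $H$ is fixed, $G$ has bounded degree and each variable occurs five times.

Suppose that $\theta$ acts on the blocks of a clause $C$ and of its three variables by
\begin{equation}\label{transl}
\theta(C,h)=(C,g_Ch),\qquad\theta(u_j,z)=(u_j,z+\xi_{u_j}),
\end{equation}
for some $g_C\in H$ and $\xi_{u_j}\in\F_2$. Then the edges inside $V_C$ are unbroken, and the edges of colour $5$ at $V_C$ are unbroken if and only if
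\begin{equation}\label{compat}
\chi_j(g_C)=\xi_{u_j}+b_j\qquad\text{for }j=1,2,3 .
\end{equation}
The right hand sides form the vector $\mathbf 1$ exactly when the assignment $\xi$ violates $C$. By Lemma~\ref{group}, \eqref{compat} thus has a solution with $g_C^2=1$ if and only if $\xi$ satisfies $C$.

\emph{First statement.} Let $\xi$ satisfy $\Phi'$ and choose such a $g_C$ for each clause. Define $\theta$ by \eqref{transl} on the blocks and as the identity on the anchors. It is an involution and breaks no edge. As $B$ and $B'$ have equally many edges, it also maps non-edges to non-edges.

\emph{Second statement.} Let an involution $\theta$ break $\ell$ edges. For an anchor $a$, put $\rho(a)=\theta(a)$ if $\theta(a)$ is an anchor, and $\rho(a)=a$ otherwise. Since $\theta$ is an involution, so is $\rho$. An unbroken edge of $G$ is sent by $\theta$ to an edge of colour $3$, and hence by $\rho$ to an edge of $G$. So $|E\,\triangle\,\rho(E)|\leq2\ell$, and $\rho$ moves at most $2\ell/\beta$ anchors.

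Call a variable or clause $i$ bad if $\rho$ moves $a_i$ or if a broken edge meets $\{a_i\}\cup V_i$, and good otherwise. These sets are disjoint, so at most $2\ell(1+1/\beta)$ of the $i$ are bad. Let $i$ be good. The loop at $a_i$ shows that $\theta(a_i)$ is an anchor, so $\theta(a_i)=\rho(a_i)=a_i$. The edges of colour $4$ then give $\theta(V_i)=V_i$.

For a good variable $u$, the restriction of $\theta$ to $V_u$ is a translation by some $\xi_u\in\F_2$. Set $\xi_u=0$ for the bad variables. For a good clause $C$, write $\theta(C,h)=(C,\psi(h))$. The edges inside $V_C$ give $\psi(hs)=\psi(h)s$ for all $h\in H$ and $s\in\mathcal I$. As $\mathcal I$ generates $H$, it follows that $\psi(h)=g_Ch$ with $g_C=\psi(1)$, and $g_C^2=1$ because $\theta$ is an involution.

If $C$ and its three variables are good, then \eqref{transl} and \eqref{compat} hold, so $\xi$ satisfies $C$. Thus $\xi$ violates at most $10\ell(1+1/\beta)$ clauses. When $\Phi$ is not satisfiable, this number is at least $\eta_0m$, and the claim follows from $|V|=O(m)$.
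\end{proof}

\begin{lemma}\label{matrix}
There are $K\geq1$, $\eta>0$ and a polynomial time map from formulae $\Phi$ to symmetric integer $n\times n$ matrices $A$, with absolute row sums at most $K$, such that:
\begin{enumerate}
\item if $\Phi$ is satisfiable, then $PAP=-A$ for some involution $P$ of $\{1,\dots,n\}$;
\item otherwise, $\|A+PAP\|_F^2\geq\eta n$ for every such involution.
\end{enumerate}
\end{lemma}

\begin{proof}
With $B,B'$ from Lemma~\ref{graphs}, let $n=3|V|$ and
\[
A=\begin{pmatrix}B&I&0\\I&0&-I\\0&-I&-B'\end{pmatrix}.
\]
The absolute row sums are bounded by an absolute constant $K$. Denote the indices of the three layers by $v^+,v^0,v^-$ for $v\in V$, and note that $(PAP)_{ij}=A_{Pi,Pj}$.

If $\Phi$ is satisfiable, take $\theta$ from Lemma~\ref{graphs}. Since $\theta$ is an involution, we have both $B'_{\theta v,\theta w}=B_{vw}$ and $B_{\theta v,\theta w}=B'_{vw}$. Hence $Pv^0=(\theta v)^0$ and $Pv^\pm=(\theta v)^\mp$ define an involution with $PAP=-A$.

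Now let $P$ be any involution. Call an index $i$ exact if row $i$ of $A+PAP$ vanishes, and let $n_0$ be the number of indices that are not exact. The entries are integers, so $\|A+PAP\|_F^2\geq n_0$. The matrix $A+PAP$ is invariant under conjugation by $P$, so $Pi$ is exact whenever $i$ is.

Suppose that $v^0$ is exact. The diagonal of $A$ vanishes only on the middle layer, so $Pv^0=u^0$ for some $u\in V$. Then $A_{u^0,Pv^+}=-A_{v^0,v^+}=-1$, which forces $Pv^+=u^-$. Set $\theta(v)=u$ in this case, and $\theta(v)=v$ if $v^0$ is not exact. This defines an involution of $V$. If $v^0$, $w^0$ and $v^+$ are exact, then
\[
B_{vw}=A_{v^+,w^+}=-A_{Pv^+,Pw^+}=B'_{\theta v,\theta w}.
\]
Every broken edge therefore has an endpoint $v$ for which $v^0$ or $v^+$ is not exact. There are at most $n_0$ such vertices, each on at most $K$ edges. If $\Phi$ is not satisfiable, we obtain $Kn_0\geq\eta_1|V|$, and $\eta=\eta_1/(3K)$ suffices.
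\end{proof}

\begin{lemma}\label{round}
Let Assumption~\ref{ass} hold and let $A$ be symmetric with operator norm at most $K$, where $K\geq1$. For every $\Gamma\in\Spp^n$, there is an involution $P$ of $\{1,\dots,n\}$ with
\[
\|A+PAP\|_F^2\leq172K^2\,\sigma^2_{f_A}(\Gamma).
\]
\end{lemma}

\begin{proof}
Write $f=f_A$, $R=R_\Gamma$ and $O=-R$. We have $\Pi_2f=\frac12(q^\top Aq-\Tr A)$ and $\Pi_3f=\sum_i(q_i^3-3q_i)$. If $s,s'$ are jointly normal and standard with correlation $r$, then the expectation of $(s^3-3s)(s'^3-3s')$ is $6r^3$. It follows that
\[
\|\Pi_2f^R\|^2=\tfrac18\|A+OAO\|_F^2,\qquad\|\Pi_3f^R\|^2=3\delta,\qquad\delta:=\sum_i\Big(1-\sum_jO_{ij}^3\Big).
\]
Let $o_i=\max_jO_{ij}$. The rows of $O$ are unit vectors, so $\sum_jO_{ij}^3\leq o_i$ and $\delta\geq\sum_i(1-o_i)$.

If $o_i>3/4$, there is exactly one $j$ with $O_{ij}>3/4$, and we set $Pi=j$. Otherwise set $Pi=i$. As $O$ is symmetric, $P$ is an involution. The squared distance between the $i$th rows of $O$ and $P$ is $2(1-o_i)$ in the first case and at most $4\leq16(1-o_i)$ in the second. Hence $\|O-P\|_F^2\leq16\delta$. Both matrices are orthogonal, so $\|OAO-PAP\|_F\leq2K\|O-P\|_F$, and
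\[
\|A+PAP\|_F^2\leq2\|A+OAO\|_F^2+128K^2\delta\leq43K^2\big(\|\Pi_2f^R\|^2+\|\Pi_3f^R\|^2\big).
\]
The bracket is at most $4\sigma_f^2(\Gamma)$ by \eqref{lb}, because $\sqrt2\cdot3^{-3/2}>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Take $A$ from Lemma~\ref{matrix}. Its operator norm is at most $K$. If $\Phi$ is satisfiable and $PAP=-A$, then $R=-P$ is a reflection with $f_A\circ R=-f_A$, and \eqref{ub} with $d=3$ gives the first statement. If $\Phi$ is not satisfiable, Lemmas~\ref{matrix} and~\ref{round} give $\sigma^2_{f_A}(\Gamma)\geq\eta n/(172K^2)$ for all $\Gamma\in\Spp^n$. Since
\[
\Var_\pi(f_A)=15n+\tfrac12\|A\|_F^2\leq16K^2n,
\]
the second statement holds with $c=\eta/(2752K^4)$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Relation to previous methodologies}

The expansion \eqref{herm} is classical, and it is used for scalar friction in \cite{YWZ}. Lemma~\ref{var} is a finite dimensional case of the variational formulae for non-reversible generators \cite{KLO}, and eliminating part of the unknown by a Schur complement is familiar in hypocoercivity \cite{BFLS}. That odd observables can have vanishing variance under a condition on the frequencies was shown in \cite{DNP} for large skew-symmetric perturbations. The reflection in the proof of Theorem~\ref{quad} is the dilation of Halmos \cite{Halmos}.

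On the combinatorial side, the closest precedent is the theorem of Lubiw \cite{Lubiw} that it is NP-complete to decide whether a graph has a fixed-point-free automorphism of order two. Encoding variables by swaps of vertex pairs is standard there and in \cite{CFI}. Robust asymmetry was used in \cite{OWWZ} to obtain a gap for graph isomorphism under an average-case hypothesis. Corollary~\ref{ratio} needs an exact symmetry in the satisfiable case together with a defect proportional to $n$ in the other, and Lemma~\ref{graphs} obtains both from the PCP theorem and the graphs of \cite{GW}.

\subsection{Scope of the results}

Theorem~\ref{hard} is a worst-case statement as the dimension grows. Since its target is the standard Gaussian, it applies to any tuning method intended for a class of targets and observables containing these instances. It does not conflict with the gains for posterior means reported in \cite{CKLP}. The constant $c$ has not been optimised and is far too small to restrict anything at the value $\mu=0.2$ used in those experiments. All results concern constant friction in continuous time, without the cost of discretisation.

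\subsection{Conclusion}

For the standard Gaussian with unit mass, friction removes the asymptotic variance precisely when the centred observable changes sign under a reflection. This can be tested efficiently in degree two, while in degree three the guarantee of the untuned choice $\Gamma=I_n$ cannot be improved in order unless $\mathrm P=\mathrm{NP}$. Two quadratic problems are left open. For an indefinite form with a linear term, the lower bound \eqref{border} remains valid, but we have not determined the infimum. For a Gaussian target whose mass is not matched to its covariance, we do not know whether the optimal friction for a quadratic observable can be computed efficiently.

\begin{thebibliography}{99}

\bibitem{BFLS} E. Bernard, M. Fathi, A. Levitt and G. Stoltz. Hypocoercivity with Schur complements. \emph{Ann. H. Lebesgue} 5 (2022), 523--557.

\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12 (1992), 389--410.

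\bibitem{CKLP} M. Chak, N. Kantas, T. Leli\`evre and G. A. Pavliotis. Optimal friction matrix for underdamped Langevin sampling. arXiv:2112.06844. Numbering refers to the version of December 2021.

\bibitem{DLP} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. \emph{J. Stat. Phys.} 163 (2016), 457--491.

\bibitem{DNP} A. B. Duncan, N. N\"usken and G. A. Pavliotis. Using perturbed underdamped Langevin dynamics to efficiently sample from probability distributions. \emph{J. Stat. Phys.} 169 (2017), 1098--1131.

\bibitem{EL} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.

\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45 (1998), 634--652.

\bibitem{GW} O. Goldreich and A. Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. \emph{TheoretiCS} 1 (2022), article 1.

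\bibitem{Halmos} P. R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil. Math.} 2 (1950), 125--134.

\bibitem{KLO} T. Komorowski, C. Landim and S. Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.

\bibitem{Lubiw} A. Lubiw. Some NP-complete problems similar to graph isomorphism. \emph{SIAM J. Comput.} 10 (1981), 11--21.

\bibitem{OWWZ} R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{Proceedings of SODA 2014}, 1659--1677.

\bibitem{YWZ} X. Ye, Y. Wang and Z. Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263, 2026.

\end{thebibliography}

\end{document}
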